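# Saddle-Point Trapping and Avoidance in Communication-Censored Distributed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether censoring gradient uploads changes the kind of stationary point that distributed stochastic gradient descent (SGD) finds. We show that it does. Under a suitable split of the objective among the workers, any nondegenerate saddle attracts communication-censored SGD (CSGD), and the lazily aggregated gradient method (LAG), from an open set of initial points at every small step-size. In dimension $d$, such a trap can catch all but an exponentially small fraction of random initializations.

We then determine which batch-sizes $B^k$ and control-sizes $\sigma^k$ are safe. For at least three workers and regular schedules, CSGD almost surely avoids nondegenerate saddles on every problem if and only if $\sigma^{k+1}/\sigma^k\to1$ and $\liminf_k B^k\sigma^k/\log k=0$. The geometric schedules proposed for CSGD violate both conditions. Safe schedules exist that asymptotically retain its communication saving.

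## I. Introduction

Suppose that $M$ workers and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\ F(x)=\sum_{m=1}^M F_m(x),\qquad F_m(x)=\mathbb E[f_m(x;\xi_m)],\tag{1}$$

where the local objectives are smooth and possibly nonconvex. In the CSGD method of Li, Chen, Li, Wu and Ling [1], a worker uploads its mini-batch gradient only when it differs enough from the previous upload. Their nonconvex guarantee is that the gradient becomes small while uploads remain sparse.

Uncensored gradient descent gives more: from almost every initial point, it does not converge to a strict saddle. We ask whether this property survives censoring, and how the answer depends on the two schedules of CSGD.

### A. Prior art

CSGD builds on LAG [2]. Later work removed the growing batch-size [3], sharpened the rates of lazy aggregation [4], and treated decentralized networks [5], [6]. Their nonconvex guarantees concern first-order stationarity. To our knowledge, saddle avoidance under the censoring rule of [1], [2] has been neither proved nor disproved.

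Avoidance from a random initial point follows from stable-manifold arguments [7], [8]. These do not apply directly when the update depends discontinuously on the iterate, an obstacle discussed for line search in [9]. Avoidance through noise goes back to [10], [11], and extends to distributed SGD [12]. Those theorems use vanishing step-sizes and require any bias to be negligible against the noise. In CSGD the step-size is constant, and saving uploads calls for a threshold that dominates the noise.

Isotropic perturbations give efficient escape for gradient descent [13] and, closest to our setting, for compressed SGD with error feedback [14]. On the negative side, SGD can converge to saddles and maxima through strong multiplicative noise [15]. Our traps need no noise and persist as the step-size tends to zero.

Three earlier ideas inform the proofs. Our workers synchronize by an absorption effect like that of pulse-coupled oscillators [16]. Cancelling an unstable mode by periodically held feedback is familiar in sampled-data control [17]. The logarithmic threshold has the same Borel–Cantelli origin as in simulated annealing [18].

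### B. Our contributions

At iteration $k$, worker $m$ averages $B^k$ independent stochastic gradients and obtains $\nabla_m^k=\nabla F_m(x^{k-1})+\zeta_m^k$. The server holds

$$\hat\nabla_m^k=\begin{cases}\nabla_m^k,&\|\nabla_m^k-\hat\nabla_m^{k-1}\|^2>\tau^k,\\ \hat\nabla_m^{k-1},&\text{otherwise.}\end{cases}\tag{2}$$

With $\hat\nabla^k=\sum_m\hat\nabla_m^k$, the **CSGD update** and threshold are

$$x^k=x^{k-1}-\alpha\hat\nabla^k,\qquad \tau^k=\frac1{M^2}\Big(\frac wD\sum_{j=1}^D\|\hat\nabla^{k-j}\|^2+\sigma^k\Big).\tag{3}$$

All workers upload at $k=1$, and $\hat\nabla^j=0$ for $j\le0$. We call $\nabla_m^k-\hat\nabla_m^{k-1}$ the *innovation* and write $\zeta^k=\sum_m\zeta_m^k$. Exact gradients and $\sigma^k=0$ give worker-side LAG with equal weights.

A critical point with nonsingular Hessian is called *unstable* if the Hessian has a negative eigenvalue, and a *saddle* if it also has a positive one. Our results concern the unmodified algorithm (2)–(3).

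**c1)** Every saddle becomes a trap under some split of the objective, including under the parameter choices of [1] (Theorem 1).

**c2)** We give a necessary and sufficient condition on the schedules for almost sure avoidance, and show that it is compatible with sparse uploads (Theorems 2 and 3).

**c3)** Random restarts can fail with probability $1-e^{-\Omega(d)}$. Traps also occur with nearly identical workers and staleness of one iteration (Section IV).

## II. Trap development

Put $\theta=\sqrt w/M$. To see the mechanism, run LAG with $M=2$, $D=1$ and

$$F_1=\tfrac\theta2u^2+\tfrac32v^2,\qquad F_2=\tfrac{\theta(1-\theta)}4u^2-2v^2.$$

The origin is a saddle with unstable coordinate $v$. Measure time by $\alpha k$, with $\alpha$ small and $|v|\ll|u|$, so that $u$ determines the upload times.

The server initially holds the $v$-derivative $3v-4v=-v$, so the unstable coordinate reaches $2v$ at time $1$. Worker 1 then uploads, and the held derivative becomes $6v-4v=2v$. This brings the unstable coordinate to zero at time $2$, when worker 1 uploads again. That upload lowers the threshold and triggers worker 2. Both workers are now fresh, $u$ has contracted, and the cycle repeats.

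### A. Trap parameters

We extend this cycle to any Hessian. Let $0<w<1$, $M\ge2$ and $D\ge1$.

**The thresholds.** For a normalized control-size $\varsigma\ge0$, let $r(p)=\sqrt{\theta^2p^2+\varsigma}$ and define

$$r_0=r(1),\qquad p_1=1-r_0,\qquad r_1=r(p_1),\qquad p_2=p_1-r_1,$$

$$r_2=\sqrt{r_1^2-\theta^2(p_1^2-p_2^2)/D},\qquad J=\frac{r_1+r_2}2,\qquad \beta=\frac J{r_0+r_1}.$$

Here $1,p_1,p_2$ will be successive values of the aggregated gradient, and $r_0,r_1,r_2$ successive values of $\sqrt{\tau^k}$.

**The return map.** With $\omega=1+(M-1)\beta$, set

$$\Psi(p)=p-\omega\big[r(p)+r(p-r(p))\big],\qquad q=\Psi(1)=p_2-(M-1)J.$$

The *fast* choice is $\varsigma=0$, for which $0<q<1$. The *slow* choice, available for $M\ge3$, is a value $\varsigma>0$ with $q=-1$ (Lemma 2). In the slow case the iterate swings across the saddle with amplitude proportional to $\sqrt{\sigma^k}$.

**The split.** Let $H$ be symmetric and nonsingular, and let $E$ be the eigenspace of an eigenvalue $h>0$. Put

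$$h_1=h/\omega,\qquad T_1=r_0/h_1,\qquad T_2=r_1/(h_1p_1),\qquad T=T_1+T_2.$$

Define

$$H_1=\begin{cases}h_1I&\text{on }E,\\ (TI-H^{-1})/(T_1T_2)&\text{on }E^\perp,\end{cases}\qquad H_m=\frac{H-H_1}{M-1}\quad(m\ge2).\tag{4}$$

Then $\sum_mH_m=H$, we have $H_m=\beta h_1I$ on $E$ for $m\ge2$, and

$$I-(T_1+T_2)H+T_1T_2H_1H=0\quad\text{on }E^\perp.\tag{5}$$

### B. Motivation of the schedule condition

Escape from a trap requires a sustained push by the noise. We analyze such a push by tilting a Lyapunov function of the type used in [1], [2]. For $y\in\mathbb R^d$, let

$$W^k=\sum_{j=1}^D\frac{D+1-j}D\|\hat\nabla^{k+1-j}\|^2,\qquad V_y^k=F(x^k)-\langle y,x^k\rangle+\frac\alpha8W^k.$$

**Lemma 1 (Tilted descent).** *If $\nabla F$ is $L$-Lipschitz, $\alpha\le1/L$ and $0\le w\le1/60$, then on every sample path and for every $y$,*

$$V_y^k-V_y^{k-1}\le-\frac\alpha4\|\nabla F(x^{k-1})-y\|^2-\frac\alpha{10D}W^{k-1}+\frac{3\alpha}2\big(\sigma^k+\|\zeta^k+y\|^2\big).$$

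Heuristically, a slowly decaying $\sigma^k$ sets the scale of the trap, and noise of that scale appears with probability about $\exp(-CB^k\sigma^k)$. Asking these probabilities to be nonsummable for every $C$ suggests

$$\lim_{k\to\infty}\frac{\sigma^{k+1}}{\sigma^k}=1\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{B^k\sigma^k}{\log k}=0.\tag{6}$$

## III. Theoretical results

Theorems 2 and 3 use the following conditions. All proofs are deferred to the appendices.

**Assumption 1 (Objectives).** Each $F_m$ is $C^2$ with an $L_m$-Lipschitz gradient. The sum $F$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 2 (Noise).** The errors $Z_m(x)=\nabla f_m(x;\xi_m)-\nabla F_m(x)$ have mean zero, and $\sup_{x,m}\mathbb E\|Z_m(x)\|^3<\infty$. The covariance of $\sum_mZ_m(x)$ is bounded below by a positive multiple of $I$, uniformly in $x$.

**Assumption 3 (Regular schedules).** The sequence $\sigma^k$ is positive, nonincreasing and summable, and $\sigma^{k+1}/\sigma^k$ has a limit. The sequence $\ell_k:=B^k\sigma^k$ is eventually nondecreasing.

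### A. Trapping case

The first theorem is pathwise, so it needs no assumption on the distribution of the noise.

**Theorem 1 (Saddle trapping).** *Take the fast or slow split (4). The following holds for every sufficiently small $\kappa>0$, where smallness depends only on $w,M,D,h,\|H\|,\|H^{-1}\|$. Suppose that $\nabla F(0)=0$, $\alpha\le\kappa^4$, and*

$$\|\nabla F_m(x)-\nabla F_m(0)-H_mx\|\le\kappa^3\|x\|\quad\text{for all }m\text{ and }\|x\|\le R.\tag{7}$$

*Let $0<\|x^0\|\le R/4$ and $\operatorname{dist}(x^0,E)\le\kappa\|x^0\|$.*

*(a) For the fast split, put $\gamma=(4/T)\log(2/q)$. If*

$$\max\{\sigma^k,\|\zeta_m^k\|^2\}\le\kappa^8e^{-\gamma\alpha k}\|x^0\|^2\quad\text{for all }k,m,$$

*then $x^k\to0$ linearly.*

*(b) For the slow split, put $c_\star=1/(hM\sqrt\varsigma)$. If, for all $k,m$,*

$$1-\kappa^4\alpha\le\frac{\sigma^{k+1}}{\sigma^k}\le1,\qquad\|\zeta_m^k\|^2\le\kappa^8\sigma^k,\qquad\Big|\frac{\|x^0\|}{c_\star\sqrt{\sigma^1}}-1\Big|\le\kappa,$$

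*then $\|x^k\|\le3c_\star\sqrt{\sigma^k}$ for all $k\ge1$.*

Given any $C^2$ function $F$ with a saddle at $0$ and Hessian $H$ there, the local functions

$$F_m(x)=F(x)/M+\tfrac12x^\top(H_m-H/M)x\tag{8}$$

sum to $F$ and satisfy (7) for small $R$. In fact (7) only requires $\|\nabla^2F_m(0)-H_m\|<\kappa^3$. Traps therefore survive $C^2$-small perturbations of the local functions.

**Remark 1.** The nonconvex theorem of [1] takes $\sigma^k=\sigma^0(1-\eta_2)^k$ and $B^k\ge B^0(1-\eta_1)^{-k}$, with $\eta_1>\eta_2$ and $B^0$ large. It is proved on the event that $\|\zeta_m^k\|^2\le\sigma^{k+D}/(6M^2)$ for all $k,m$, which has probability at least $1-\delta$. If $\gamma\alpha\le\eta_2$ and $\sigma^0\le\kappa^8\|x^0\|^2$, part (a) applies on this same event. For these problems and initial points, the event that certifies the communication saving also forces convergence to the saddle.

### B. Avoiding case

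**Theorem 2 (Almost sure avoidance).** *Let Assumptions 1–3 and (6) hold, with $M\ge1$, $0\le w\le1/60$ and $\alpha\le1/(3L)$. From every initial point, almost surely:*

*(a) $\sum_k\|\nabla F(x^k)\|^2<\infty$.*

*(b) The iterates do not converge to an unstable critical point. If $F$ is coercive and all its critical points are nondegenerate, they converge to a local minimizer.*

*(c) If also $\ell_k\to\infty$ and $\alpha\le\sqrt{w/3}/(MD\max_mL_m)$, each worker makes at most $K/(D+1)+o(K)$ uploads in the first $K$ iterations.*

For example, $B^k=k^2$ and $\sigma^k=\sqrt{\log(k+1)}/k^2$ meet all the schedule requirements. The next theorem shows that (6) cannot be weakened.

**Theorem 3 (Exact characterization).** *Fix $M\ge3$, $D\ge1$, $0<w\le1/60$, $\alpha>0$, and schedules satisfying Assumption 3. Call a problem admissible if Assumptions 1 and 2 hold with $\alpha\le1/(3L)$. Then CSGD almost surely avoids saddles on every admissible problem if and only if (6) holds.*

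*If (6) fails, there is an admissible problem on $\mathbb R^2$, with additive Gaussian noise, on which CSGD converges to a saddle with positive probability from every initial point.*

## IV. Worked examples

We examine two natural remedies analytically.

**Random restarts and persistent noise.** For $x=(u,v)\in\mathbb R^{d-1}\times\mathbb R$, let

$$F(x)=\tfrac12\|u\|^2+\varphi(v),\tag{9}$$

where $\varphi$ is smooth and coercive, has bounded second derivative, and equals $-v^2/2$ for $|v|\le4$. Split $F$ by (8). Then (7) holds with $R=4$, and $\kappa$, $c_\star$ and the $L_m$ are independent of $d$.

**Corollary 1.** *Let $\alpha\le\kappa^4$, and draw $x^0$ uniformly from the sphere of radius $s\le1$ around the saddle.*

*(a) With the fast split, LAG converges to the saddle with probability at least $1-2e^{-\kappa^2d/2}$. In the setting of Remark 1, CSGD does so with probability at least $1-2e^{-\kappa^2d/2}-\delta$.*

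*(b) With the slow split, let $\sigma^k\equiv\sigma=(s/c_\star)^2$ and $\zeta_m^k\sim\mathcal N(0,\nu^2I/d)$, where $\nu\le\kappa^4\sqrt\sigma/2$. Then CSGD stays within $3s$ of the saddle for $K$ iterations with probability at least $1-2e^{-\kappa^2d/2}-MKe^{-d/2}$.*

Thus LAG needs exponentially many isotropic restarts around this saddle, whereas gradient descent almost surely leaves it after one.

**Similar workers and bounded staleness.** The split (4) uses dissimilar workers and long silences. For particular step-sizes, neither is needed.

**Proposition 1.** *Let $M=2$, $D=1$, $0<w\le1/60$ and $H=\operatorname{diag}(1,-1/2)$. There are quadratic local objectives, with Hessians summing to $H$ and arbitrarily close to $H/2$, and an open interval of step-sizes in $(0,0.14)$, for which LAG converges to the saddle from an open cone. Along these runs, no worker skips two consecutive uploads.*

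## V. Conclusions and discussions

Censoring creates a feedback loop between the iterate and the upload times, and this loop can stabilize any nondegenerate saddle. Condition (6) identifies exactly the regular schedules under which sampling noise always breaks the loop.

The avoidance guarantee is asymptotic and covers only nondegenerate critical points. We have not determined whether the logarithmic condition is necessary for $M=2$, or whether censoring can stabilize a local maximum.

## Appendix A. Supporting lemmas

**Lemma 2 (Trap parameters).** *For $\varsigma=0$, we have $|p_2|<p_1$ and $0<q<1$. If $M\ge3$, there is $\varsigma>0$ with $|p_2|<p_1$ and $q=-1$. In both cases,*

$$r_2<J<r_1<r_0,\qquad 0<\beta<1/2,\qquad|\Psi'(1)|<1.$$

*Proof.* For $\varsigma=0$, we have $p_1=1-\theta$, $p_2=(1-\theta)^2$ and $0<J<\theta(1-\theta)$. Hence $1>q>(1-\theta)(1-M\theta)>0$.

Since $p_2<p_1$, the condition $|p_2|<p_1$ is equivalent to $p_1+p_2>0$. This sum is positive at $\varsigma=0$ and negative at $\varsigma=1-\theta^2$. At its first zero, $J=r_1$ and $p_1=-p_2=r_1/2$, so

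$$q=-1+r_0-(M-1)r_1.$$

The function $r$ is $\theta$-Lipschitz, so $r_1\ge(1-\theta)r_0>r_0/2$. Thus $q<-1$ there when $M\ge3$. By continuity, $q=-1$ at a smaller positive $\varsigma$.

The inequalities $|p_2|<p_1<1$ give the claims on $r_i$, $J$ and $\beta$. Finally,

$$1-\Psi'(1)=\omega\big[r'(1)+r'(p_1)(1-r'(1))\big]\in(0,2),$$

because $0<r'(p)\le\theta$ for $p>0$ and $\omega\theta<M\theta<1$. ∎

**Lemma 3 (Rare batches).** *Under Assumption 2, for any $t,\underline\ell>0$ there are $C,s_0>0$ with the following property. If $0<s\le s_0$, $B^js\ge\underline\ell$ and $\|y\|\le t\sqrt s$, then*

$$\mathbb P\big(\|\zeta^j+y\|^2\le s\mid\mathcal F_{j-1}\big)\ge e^{-CB^js}.$$

*Here $\mathcal F_k$ is generated by the samples of the first $k$ iterations.*

*Proof.* Given $\mathcal F_{j-1}$, the vector $\zeta^j$ is the mean of $B^j$ independent copies of $\sum_mZ_m(x^{j-1})$. Put $b=\lceil\underline\ell/s\rceil\le B^j$. Divide the copies into $\lfloor B^j/b\rfloor$ blocks with sizes $n\in[b,2b)$. For $s\le\underline\ell$, we have $ns\in[\underline\ell,4\underline\ell]$.

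A block mean lies within $\sqrt s$ of $-y$ exactly when $\sqrt n$ times that mean lies in a certain ball. This ball has radius at least $\sqrt{\underline\ell}$ and center of norm at most $2t\sqrt{\underline\ell}$. The centered Gaussian with the same covariance gives every such ball probability at least some $2\pi_0>0$, uniformly in $x^{j-1}$.

For i.i.d. centered vectors $X_i$ with identity covariance, the Gaussian approximation of $n^{-1/2}\sum_{i\le n}X_i$ has error at most $C_d\,\mathbb E\|X_1\|^3/\sqrt n$ on convex sets [19]. After standardizing, it follows that each block succeeds with probability at least $\pi_0$ once $s$ is small.

If all blocks succeed, so does the overall mean, by convexity. This has probability at least $\pi_0^{B^js/\underline\ell}$. ∎

## Appendix B. Proof of Lemma 1

Put $g=\nabla F(x^{k-1})-y$, $\Delta=\hat\nabla^k-g$ and $Y_k=\frac1D\sum_{j=1}^D\|\hat\nabla^{k-j}\|^2$. Rule (2) gives $\|\hat\nabla^k-\sum_m\nabla_m^k\|\le M\sqrt{\tau^k}$, so

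$$\|\Delta\|^2\le2(wY_k+\sigma^k)+2\|\zeta^k+y\|^2.$$

By smoothness, $F-\langle y,\cdot\rangle$ changes by at most

$$-\alpha\langle g,\hat\nabla^k\rangle+\tfrac\alpha2\|\hat\nabla^k\|^2=\tfrac\alpha2(\|\Delta\|^2-\|g\|^2).$$

Also $W^k-W^{k-1}=\|\hat\nabla^k\|^2-Y_k\le2\|g\|^2+2\|\Delta\|^2-Y_k$. Therefore

$$V_y^k-V_y^{k-1}\le-\tfrac\alpha4\|g\|^2+\tfrac{3\alpha}4\|\Delta\|^2-\tfrac\alpha8Y_k.$$

Substitute the bound on $\|\Delta\|^2$, and use $\frac18-\frac{3w}2\ge\frac1{10}$ and $Y_k\ge W^{k-1}/D$. ∎

## Appendix C. Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $w,M,D,h,\|H\|,\|H^{-1}\|$. Put $b_m=\nabla F_m(0)$, so that $\sum_mb_m=0$, and let $z_\perp$ be the component of $z$ in $E^\perp$. Call iteration $k$ a *synchronization at* $z=x^{k-1}\ne0$ if

$$\|z_\perp\|\le\kappa\|z\|\quad\text{and}\quad\|\hat\nabla_m^k-b_m-H_mz\|\le\kappa^2\|z\|\ \text{ for all }m.$$

**Lemma 4 (One cycle).** *Assume (7) and $\alpha\le\kappa^4$, with $\kappa$ small. Let $k$ be a synchronization at $z$ with $\|z\|\le R/2$. Let $s>0$ be such that $p=h\|z\|/s$ satisfies $|p-1|\le\kappa$. Suppose that for all $m$ and $k<j\le k+2T/\alpha$,*

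$$\|\zeta_m^j\|\le\kappa^3s,\qquad|\sigma^j/M^2-\varsigma s^2|\le\kappa^3s^2.$$

*Then there is a synchronization $k'$ at a point $z'$ with*

$$T/2\le\alpha(k'-k)\le2T,\qquad h\|z'\|/s=|\Psi(p)|+O(\kappa^2).$$

*All iterates between $z$ and $z'$ have norm at most $2\|z\|$.*

*Proof.* By scaling, take $s=1$. Whenever $\|x^{j-1}\|\le2\|z\|$,

$$\nabla_m^j=b_m+H_mx^{j-1}+O(\kappa^3).\tag{10}$$

Let $\mathbf e$ be the unit vector along the projection of $z$ onto $E$. Say that a vector has *value* $c$ if it equals $c\mathbf e+v+O(\kappa^2)$, with $v\in E^\perp$ and $v=O(\kappa)$. Its norm is then $|c|+O(\kappa)$. By orthogonality, its norm is $|c|+O(\kappa^2)$ if $c$ is bounded away from zero.

The vector $Hz$ has value $p$. Multiplication by $H_1$ multiplies values by $h_1$, and multiplication by $H_m$, $m\ge2$, multiplies them by $\beta h_1$. Put $P_1=p-r(p)$ and $P_2=P_1-r(P_1)$, so that $P_i=p_i+O(\kappa)$.

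Steps 1 and 2 follow straight segments for times at most $T_1+\sqrt\kappa$ and $T_2+\sqrt\kappa$. On these segments, the $\mathbf e$-coordinate stays between $q-O(\sqrt\kappa)$ and $1$ times that of $z$, and the remaining component is $O(\kappa)$. Since $|q|\le1$, the norm stays below $2\|z\|$, and (10) applies throughout.

**Step 1. First upload.** The aggregate $g_0=\hat\nabla^k=Hz+O(\kappa^2)$ has value $p$. Until an upload occurs, iteration $k+i$ evaluates gradients at $z-tg_0$, where $t=\alpha i$. The innovation norms are $th_1p+O(\kappa^2)$ for worker 1 and $t\beta h_1p+O(\kappa^2)$ for the others.

For $i<D$, these are $O(\kappa^2)$, whereas $\sqrt{\tau^{k+i}}\ge\theta\|g_0\|/\sqrt D$. So nobody uploads, whatever the earlier history. For $i\ge D$, we have $\sqrt{\tau^{k+i}}=r(p)+O(\kappa^2)$. As $\beta<1$, the first upload is made by worker 1 alone, at time

$$t_1=\frac{r(p)}{h_1p}+O(\kappa^2)=T_1+O(\kappa).$$

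The aggregate becomes $g_1=(I-t_1H_1)g_0+O(\kappa^2)$, which has value $P_1$.

**Step 2. Second upload.** After a further time $t$, the evaluation point is $z-t_1g_0-tg_1$. The innovation norms are

$$th_1P_1+O(\kappa^2)\quad(m=1),\qquad\beta\big(r(p)+th_1P_1\big)+O(\kappa^2)\quad(m\ge2).$$

The window in (3) contains only $g_0$ and $g_1$. Hence $\sqrt\tau\ge r(P_1)-O(\kappa^2)$, and $\sqrt\tau=r(P_1)+O(\kappa^2)$ once $D$ iterations have passed. Worker 1 crosses the threshold at

$$t_2=\frac{r(P_1)}{h_1P_1}+O(\kappa^2)=T_2+O(\kappa).$$

Up to and including this iteration, the other innovations have norm at most $J+O(\kappa)$. Since $J<r_1$, those workers stay silent. The aggregate becomes a vector $g_2$ of value $P_2$.

**Step 3. Absorption.** Let $k'$ be the next iteration. Its window contains $g_2$ and $D-1$ copies of $g_1$, so $\tau^{k'}=r_2^2+O(\kappa)$. Each worker $m\ge2$ has innovation norm $J+O(\kappa)$. Since $J>r_2$, all of them upload.

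The held gradient of worker 1 is at most one iteration old. Thus, with $z'=x^{k'-1}$,

$$\hat\nabla_m^{k'}=b_m+H_mz'+O(\kappa^3)\quad\text{for all }m.$$

**Step 4. Return.** We have

$$z'=z-t_1g_0-t_2g_1-\alpha g_2=\big[I-(t_1+t_2)H+t_1t_2H_1H\big]z+O(\kappa^2).$$

By (5), the matrix in brackets is $O(\kappa)$ on $E^\perp$, so $z'_\perp=O(\kappa^2)$. The vector $hz'$ has value $p-\omega[r(p)+r(P_1)]=\Psi(p)$. Since $\Psi(p)=q+O(\kappa)$ and $q\ne0$, iteration $k'$ is a synchronization for small $\kappa$. Finally, $\alpha(k'-k)=T+O(\kappa)$. ∎

We now prove the theorem. In both parts, iteration 1 is a synchronization at $x^0$.

**Part (a).** Apply Lemma 4 repeatedly with $s=h\|z\|$. Suppose that after $n$ cycles, the synchronization $k$ at $z$ satisfies

$$(q/2)^n\le\|z\|/\|x^0\|\le((1+q)/2)^n,\qquad\alpha k\ge nT/2.$$

Then $e^{-\gamma\alpha k}\|x^0\|^2\le\|z\|^2$. All later $\sigma^j$ and $\|\zeta_m^j\|^2$ are therefore at most $\kappa^8\|z\|^2$, and the lemma applies. It multiplies $\|z\|$ by $q+O(\kappa^2)$, which closes the induction. Each cycle has at most $2T/\alpha$ iterations, so the convergence is linear.

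**Part (b).** At a synchronization $k$, take $s=\sqrt{\sigma^k}/(M\sqrt\varsigma)$, so that $p=\|z\|/(c_\star\sqrt{\sigma^k})$. Suppose $|p-1|\le\kappa$. Then $\|z\|\le\frac{1+\kappa}{1-\kappa}\|x^0\|\le R/2$.

Over $2T/\alpha$ iterations, the control-size changes by a factor $1-O(\kappa^4)$, so the lemma applies. Since $\Psi(1)=-1$ and $|\Psi'(1)|<1$, the next ratio $p'=|\Psi(p)|+O(\kappa^2)$ satisfies

$$|p'-1|\le|\Psi'(1)|\kappa+O(\kappa^2)\le\kappa.$$

The cycles thus continue forever. Within each one, $\|x^j\|\le2\|z\|\le3c_\star\sqrt{\sigma^j}$. ∎

The proof uses nothing about the history before the first synchronization. The theorem may therefore be restarted from any synchronization.

## Appendix D. Proof of Theorem 2

Write $V^k=V_0^k$ and $R_k=\sigma^k+\|\zeta^k\|^2$. The positive constants $c,C$ do not depend on $k$ and may change between lines. Since $\underline\ell=\inf_k\ell_k>0$,

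$$\mathbb E[R_k\mid\mathcal F_{k-1}]\le\sigma^k+C/B^k\le C\sigma^k.\tag{11}$$

**Step 1. Stationarity.** By (11), $\sum_kR_k<\infty$ almost surely. Summing Lemma 1 with $y=0$ and using $V^k\ge\inf F$ proves (a). It also gives $W^k\to0$ and $\sup_kF(x^k)<\infty$.

Suppose $F$ is coercive with nondegenerate critical points. The iterates are then bounded and their increments vanish, so their limit set is connected. It consists of isolated critical points, hence is a single point. It remains to prove the first assertion of (b), and (c).

**Step 2. Local geometry.** Nondegenerate critical points are countable, so fix one unstable point. Translate it to $0$, with $F(0)=0$. Let $H=\nabla^2F(0)$ and $Hu=-\lambda u$, where $\lambda>0$ and $\|u\|=1$.

There are $\mu>0$ and a ball $U$ around $0$ such that, for $x\in U$ and $y\in\mathbb Ru$, we have $\|\nabla F(x)\|\ge\mu\|x\|$ and

$$F(x)-\langle y,x\rangle\le\frac{\|y\|^2}{4\lambda}\ \Longrightarrow\ \|\nabla F(x)-y\|^2\ge\mu^2(\|x\|^2+\|y\|^2).\tag{12}$$

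The first claim follows from nonsingularity. For (12), consider on the sphere $\|x\|^2+\|y\|^2=1$ the function

$$\max\Big\{\|Hx-y\|,\ \tfrac12x^\top Hx-\langle y,x\rangle-\frac{\|y\|^2}{4\lambda}\Big\}.$$

If the first entry vanishes, then $x=-y/\lambda$ and the second equals $\|y\|^2/(4\lambda)>0$. By compactness, the maximum is at least some $2\mu>0$. Choose $U$ so that $\|\nabla F(x)-Hx\|\le\mu\|x\|$ and $|F(x)-\frac12x^\top Hx|\le\mu\|x\|^2$ on $U$. Homogeneity of each entry gives (12).

Fix $K$ and let $\Omega=\{x^k\in U\text{ for all }k\ge K\}$. It suffices to show $\mathbb P(\Omega)=0$. Suppose otherwise. All indices below exceed $K+D$, so on $\Omega$ the $V^k$ are bounded by a deterministic constant.

Put $X_k=\|x^k\|^2+W^k$, so that $|V^k|\le CX_k$. On $\Omega$, Lemma 1 gives, for some $\rho\in(0,1)$,

$$V^k\le V^{k-1}-cX_{k-1}+CR_k\le V^{k-1}-\rho|V^{k-1}|+CR_k.\tag{13}$$

**Step 3. Trapped paths cannot fall far below the critical level.** By (13), $V^k\le(1+\rho)V^{k-1}+CR_k$ on $\Omega$. Iterating and using boundedness gives, on $\Omega$,

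$$V^k\ge-S_k,\qquad S_k:=C\sum_{j>k}(1+\rho)^{k-j}R_j.$$

By (11), $\mathbb E[S_k\mid\mathcal F_k]\le C_1\sigma^k$ for a constant $C_1$. Markov's inequality gives $\mathbb P(\Omega\mid\mathcal F_k)\le1/2$ whenever $V^k\le-2C_1\sigma^k$. By Lévy's zero–one law, $\mathbb P(\Omega\mid\mathcal F_k)\to1$ almost surely on $\Omega$. Hence, almost surely on $\Omega$,

$$V^k>-2C_1\sigma^k\quad\text{for all large }k.\tag{14}$$

**Step 4. Trapped paths are often at the scale of the control-size.** Let $v_k=\mathbb E[V^k\mathbf 1_\Omega]$. Step 3 gives $v_k\ge-C_1\sigma^k$, and (13) gives $v_k\le(1-\rho)v_{k-1}+C\sigma^k$. Since $\sigma^{k-1}/\sigma^k\to1$, it follows that $v_k\le C\sigma^k$.

The first inequality in (13) now yields $\mathbb E[X_k\mathbf 1_\Omega]\le C_2\sigma^k$ for a constant $C_2$. Put $A=4C_2/\mathbb P(\Omega)$, and call $k$ *calm* if $X_k\le A\sigma^k$. Then $\mathbb P(\Omega,\ k\text{ not calm})\le\mathbb P(\Omega)/4$. For any finite nonempty set $I$ of indices, Markov's inequality gives

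$$\mathbb P(\Omega,\ \text{at least half of }I\text{ is calm})\ge\mathbb P(\Omega)/2.\tag{15}$$

**Step 5. A push of fixed length crosses the barrier.** For $t\ge1$ and an integer $N$, put $y=t\sqrt{\sigma^k}\,u$ and

$$\mathcal P_k=\{\|\zeta^j+y\|^2\le\sigma^k\text{ for }k<j\le k+N\}.$$

Suppose that $\Omega$ and $\mathcal P_k$ occur and $k$ is calm. For large $t$,

$$V_y^k\le(CA+t\sqrt A)\sigma^k\le\|y\|^2/(4\lambda).$$

Whenever $k<j\le k+N$ and $V_y^{j-1}\le\|y\|^2/(4\lambda)$, Lemma 1 and (12) give

$$V_y^j-V_y^{j-1}\le-2c(X_{j-1}+\|y\|^2)+3\alpha\sigma^k\le-c(X_{j-1}+\|y\|^2),$$

again for large $t$. By induction,

$$V_y^{k+N}\le\Big(\frac1{4\lambda}-cN\Big)\|y\|^2-cX_{k+N-1}.$$

The bound $\|\hat\nabla^j\|\le L\|x^{j-1}\|+\|\zeta^j\|+M\sqrt{\tau^j}$ gives $\|x^{k+N}\|\le C(\sqrt{X_{k+N-1}}+\|y\|)$. By Young's inequality,

$$V^{k+N}=V_y^{k+N}+\langle y,x^{k+N}\rangle\le(C-cN)\|y\|^2,$$

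with $c,C$ independent of $t$ and $N$. Fix $N$ with $C-cN\le-1$, and fix $t$ as above with $t^2\ge2C_1$. Then

$$V^{k+N}\le-2C_1\sigma^{k+N}.\tag{16}$$

**Step 6. Such pushes occur.** Let $I_n$ be the set of multiples of $N$ in $[n/2,n-N]$. For large $n$, $k\in I_n$ and $k<j\le k+N$, we have $\underline\ell\le B^j\sigma^k\le2\ell_n$. Applying Lemma 3 to $N$ successive iterations gives

$$\mathbb P(\mathcal P_k\mid\mathcal F_k)\ge\pi_n:=e^{-C\ell_n}.$$

Calmness of $k$ is $\mathcal F_k$-measurable, and $\mathcal P_k\in\mathcal F_{k+N}$. By successive conditioning, the probability that at least half of $I_n$ is calm and $\mathcal P_k$ fails at every calm index is at most $(1-\pi_n)^{|I_n|/2}$.

By (6), $\pi_n=n^{-o(1)}$ along a subsequence, so this bound tends to zero along it. Combining (15) and (16) gives, along that subsequence,

$$\mathbb P\big(\Omega,\ V^j\le-2C_1\sigma^j\text{ for some }j\ge n/2\big)\ge\mathbb P(\Omega)/2-o(1).$$

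The left side tends to zero by (14). This contradiction proves (b).

**Step 7. Communication saving.** Fix $m$, and call $k$ *noisy* if $\|\zeta_m^k\|^2>\sigma^{k+D}/(25M^2)$. The conditional probability of this event is at most $C\sigma^k/(\ell_k\sigma^{k+D})\to0$. By the strong law for bounded martingale differences, noisy iterations have density zero almost surely.

Suppose worker $m$ makes consecutive uploads at $k'<k\le k'+D$, neither of them noisy. With $Y_k$ as in Appendix B,

$$\|\nabla_m^k-\nabla_m^{k'}\|\le\tfrac25\sqrt{\tau^k}+\alpha L_mD\sqrt{Y_k}\le\Big(\frac25+\frac1{\sqrt3}\Big)\sqrt{\tau^k}<\sqrt{\tau^k}.$$

This contradicts (2). So every gap of length at most $D$ between uploads has a noisy endpoint, which proves (c). ∎

## Appendix E. Proof of Theorem 3

Sufficiency is Theorem 2. Suppose that (6) fails. Use (9) with $d=2$, the split (8), and independent additive $\mathcal N(0,\nu^2I)$ noise in each sample.

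Multiplying all $f_m$ by $\chi>0$ is equivalent to replacing $(\alpha,\sigma^k)$ by $(\chi\alpha,\sigma^k/\chi^2)$. This preserves Assumption 3 and the failure of (6). We may therefore take $\alpha$ as small as needed, and choose $\nu$ afterwards.

**Step 1. A late synchronization is trapped.** There are two cases.

First suppose $\lim_k\sigma^{k+1}/\sigma^k<1$. Then $\sigma^k$ and $1/B^k$ are $O(e^{-2\eta k})$ for some $\eta>0$. Use the fast split, take $\gamma\alpha\le\eta$, and put $z=(1/2,0)$. The events $\|\zeta_m^k\|^2>\kappa^8e^{-\eta k}/16$ have summable probabilities, and eventually $\sigma^k\le\kappa^8e^{-\eta k}/16$.

Otherwise the ratio tends to $1$, and eventually $\ell_k\ge c\log k$ for some $c>0$. Use the slow split and put $z=(c_\star\sqrt{\sigma^{k_0}},0)$. For small $\nu$ and large $k$,

$$\mathbb P(\|\zeta_m^k\|^2>\kappa^8\sigma^k)=e^{-\kappa^8\ell_k/(2\nu^2)}\le k^{-2}.$$

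In either case, take $k_0$ large. Given that $k_0$ is a synchronization sufficiently near $z$, the restarted Theorem 1 yields $x^k\to0$ with conditional probability at least $1/2$.

**Step 2. Such a synchronization has positive probability.** Condition on $\mathcal F_{k_0-2}$. Choose nonzero vectors $u_m$ that sum to zero, and put

$$y_m=\frac{x^{k_0-2}-z}{M\alpha}+\Lambda u_m.$$

Gaussian noise has full support. So with positive probability, every $\nabla_m^{k_0-1}$ is as close to $y_m$ as we wish, and every $\zeta_m^{k_0}$ is as small as we wish.

For large $\Lambda$, all workers then upload at iteration $k_0-1$, and $x^{k_0-1}$ is near $z$. The aggregate, and hence $\tau^{k_0}$, stays bounded as $\Lambda\to\infty$. Therefore all workers upload again at $k_0$, which is the required synchronization. ∎

## Appendix F. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Here $E=\{v=0\}$. The cap $\{v\ge\kappa\}$ of the unit sphere in $\mathbb R^d$ has normalized measure at most $e^{-\kappa^2d/2}$ [20, Lemma 2.2]. So the cone condition on $x^0$ fails with probability at most $2e^{-\kappa^2d/2}$. Theorem 1(a) and Remark 1 give (a).

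For (b), Gaussian concentration gives $\mathbb P(\|\zeta_m^k\|>2\nu)\le e^{-d/2}$. Take a union bound over $m$ and $k\le K$. Then apply Theorem 1(b) with the noise after iteration $K$ set to zero, which does not change the first $K$ iterates. ∎

*Proof of Proposition 1.* Fix $a\in[0.47,1/2)$, as close to $1/2$ as desired. For small $\varepsilon>0$, let $F_m(x)=\frac12x^\top H_mx$ with

$$H_1=\begin{pmatrix}1-a&\varepsilon\\\varepsilon&-1/4\end{pmatrix},\qquad H_2=\begin{pmatrix}a&-\varepsilon\\-\varepsilon&-1/4\end{pmatrix}.$$

Suppose both workers have just uploaded, and the aggregate $g$ is a nonzero multiple of $(1,\varepsilon s)$ with $s\in[0,1]$. Put

$$\chi(s)=\frac{\|H_2g\|^2}{\|g\|^2}=\frac{(a-\varepsilon^2s)^2+\varepsilon^2(1+s/4)^2}{1+\varepsilon^2s^2}.$$

For small $\varepsilon$, on $[0,1]$,

$$\chi'(s)=\varepsilon^2\big(\tfrac12-2a+\tfrac s8-2a^2s\big)+O(\varepsilon^4)<0.$$

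For $s_0\in(0,1)$, take $\alpha=\theta/\sqrt{\chi(s_0)}=\alpha_0+O(\varepsilon^2)$, where $\alpha_0=\theta/a<0.14$. At the next iteration, worker 2 uploads if and only if $s<s_0$. Worker 1 uploads whenever the aggregate has direction $\pm(1,0)+O(\varepsilon)$, because $\alpha_0(1-a)>\theta$.

If $s<s_0$, both workers are fresh after one iteration, with aggregate $g'=(I-\alpha H)g$.

If $s\ge s_0$, the aggregate first becomes $\tilde g=(I-\alpha H_1)g$. The following innovation of worker 2 has norm

$$\alpha\|H_2(g+\tilde g)\|=(\theta+O(\varepsilon))(\|g\|+\|\tilde g\|)>\theta\|\tilde g\|.$$

So both workers are fresh after two iterations, with $g'=(I-2\alpha H+\alpha^2HH_1)g$.

In both cases $g'$ is a multiple of $(1,\varepsilon s')$, where, up to an error $O(\varepsilon^2)$,

$$s'=\begin{cases}\Lambda_1s,&s<s_0,\\ s_*-\Lambda_2(s_*-s),&s\ge s_0.\end{cases}$$

The constants are

$$\Lambda_1=\frac{1+\alpha_0/2}{1-\alpha_0},\qquad\Lambda_2=\frac{1+\alpha_0+\alpha_0^2/8}{1-2\alpha_0+(1-a)\alpha_0^2},\qquad s_*=\frac{\alpha_0}{6-2\alpha_0(7/8-a)}.$$

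They satisfy $1<\Lambda_1,\Lambda_2<2$ and $0<s_*<1$. For $s_0$ near $s_*/2$ and small $b>0$, the piecewise linear map sends $[b,s_*-b]$ into its interior, with a margin independent of $\varepsilon$. This interval is therefore invariant under the exact map for small $\varepsilon$.

At each return, the first coordinate of $g$ is multiplied by a factor in $(0,1-\alpha]$. Hence $x^k\to0$ whenever $Hx^0$ lies in the open cone $b<s<s_*-b$. As $s_0$ varies near $s_*/2$, the step-size covers an open interval. ∎
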